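\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ethr}{e_{\mathrm{th}}}
\newcommand{\yref}{y_{\mathrm{ref}}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1:} \textit{#2}\par}
\newcommand{\stage}[2]{\par\smallskip\noindent\textbf{\textsc{Stage #1:}} #2\par}

\begin{document}

\title{No Dwell Time Suffices: Unbounded Solutions of Unmodified
Adaptive Tracking Controllers under Vanishing Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a minimum time between impulse disturbances can
replace a robustness modification in adaptive tracking. We consider the
unmodified one-step-ahead controller of Goodwin, Ramadge and Caines, applied
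to any minimum-phase three-tap FIR plant with a nonzero set point. For every
initial state and every dwell time, some impulse train with amplitudes below a
given nonincreasing sequence $\delta_j$ makes the output unbounded if and only
if $\sum_j\delta_j^2=\infty$. We then turn to the hybrid time-triggered and
event-triggered controller of Voit and Annaswamy. For every event-triggered
delay, we give plants and periodic references for which such trains make the
parameter estimate unbounded without causing a switch, or produce an
arbitrarily large output before the first switch. The boundedness theorem
stated for that controller therefore fails for every dwell time.
\end{abstract}

\section{Introduction}

Control loops that share a communication bus compete for its fast slots. A
hybrid protocol economizes on them by using time-triggered (TT) slots only
while the tracking error is large, and slower event-triggered (ET) slots
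otherwise. Voit and Annaswamy \cite{VA} pair such a protocol with two copies of
the adaptive controller of Goodwin, Ramadge and Caines \cite{GRC}. Their update
laws have no dead zone, leakage or parameter projection. Instead, the
disturbance is required to be an impulse train with a long dwell time between
impulses, and the reference is required to be sufficiently rich of some fixed
order, which may be smaller than the number of parameters. Theorem~3 of
\cite{VA} asserts that all solutions are then bounded. The idea is natural,
because the loop recovers completely from any single impulse.

Unmodified adaptive laws are known to be fragile under general disturbances.
Egardt \cite{Egardt} showed that bounded disturbances can destroy boundedness,
and further instabilities appear in \cite{Rohrs,NA}. Parameter drift under
insufficient excitation is analyzed in \cite{Sethares}, and it can be caused by
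a vanishing disturbance \cite[Sec.~8.3]{IS}. Anderson \cite{Anderson} linked
lack of excitation to bursting. Closest in spirit to this paper is Tsakalis
\cite{Tsakalis}, who obtains lower bounds on worst-case performance by using
perturbations to move the estimates in unexcited directions before a burst.

To our knowledge, none of these constructions respects an arbitrarily long
dwell time. Such a restriction matters. Between impulses the parameter error
cannot increase, so the controller has a long time in which to undo the effect
of each one. If the reference is also constant, it cannot be used to steer the
estimates or to set off a burst.

We show that the output can nevertheless be made unbounded. This holds for
every minimum-phase three-tap FIR plant with unit delay, every nonzero set
point and every initial state, including perfect tracking with the true
parameters. The impulses may tend to zero while their gaps tend to infinity.
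For nonincreasing amplitude bounds, square summability is the exact condition
that excludes this behavior, whatever the dwell time. We then embed the
construction in the ET mode of \cite{VA} and obtain a counterexample to its
Theorem~3.

The proof describes slow parameter motion by a differential equation, as in the
averaging methods of \cite{Ljung,Averaging}; see \cite{PR} for a local analysis
of the same controller. The new ingredients are an exact solution of the drift
caused by isolated impulses, and blocks of four widely spaced impulses that
carry the estimate far into the unstable region while the error stays small.

Section~\ref{sec:problem} formulates the problem and computes the drift.
Section~\ref{sec:main} describes the switching controller and proves the main
results. Section~\ref{sec:summary} is a summary.

\section{Problem Formulation}\label{sec:problem}

\subsection{The plant model}

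The plant is
\begin{equation}\label{eq:plant}
y(k+1)=b_0u(k)+b_1u(k-1)+b_2u(k-2)+D(k),
\end{equation}
where $b=(b_0,b_1,b_2)^T$ is unknown. The output is to track a constant $r$,
and $e(k)=y(k)-r$. We write $\zeta$ for the backward shift,
$B(\zeta)=b_0+b_1\zeta+b_2\zeta^2$, and $\one=(1,1,1)^T$.

\begin{ass}\label{ass:plant}
$r\neq0$, and $B$ has no zero in $|\zeta|\le1$. That is, $b_0\ne0$ and the
plant is minimum phase.
\end{ass}

\begin{definition}
Let $T\ge1$ and let $\delta=(\delta_j)_{j\ge1}$ be positive and nonincreasing.
A disturbance is a \emph{$(T,\delta)$-train} if it vanishes outside a finite or
infinite sequence of instants $n_1<n_2<\cdots$ with $n_{j+1}-n_j\ge T$ and
$|D(n_j)|\le\delta_j$.
\end{definition}

\subsection{Baseline adaptive controller}

Let $\Phi(k)=(u(k),u(k-1),u(k-2))^T$ and $m(k)=1+|\Phi(k)|^2$. The controller
of \cite{GRC}, in the form used in \cite{VA}, is
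\begin{equation}\label{eq:ctrl}
\theta(k)^T\Phi(k)=r,\qquad
\theta(k+1)=\theta(k)+\frac{a(k)\Phi(k)e(k+1)}{m(k)} .
\end{equation}
The first equation is solved for $u(k)$. To keep this possible, $a(k)=1$ unless
that choice gives $\theta_0(k+1)=0$, in which case $a(k)$ equals a fixed
$\gamma\in(0,2)\setminus\{1\}$. A \emph{state} is a pair $(\theta,\Phi)$ with
$\theta_0\ne0$ and $\theta^T\Phi=r$.

Dividing $y,r,D,b,\theta$ by $B(1)$ leaves
(\ref{eq:plant})--(\ref{eq:ctrl}) unchanged. In the analysis we therefore take
$B(1)=1$. Factoring $B$ then shows that
\[
b_0>0,\qquad s_*:=b_0-b_2>0,\qquad t_*:=b_0-b_1+b_2>0 .
\]
Put $x(k)=u(k)-r$ and $z(k)=\Phi(k)-r\one$. Let $\vartheta(k)$ be the
orthogonal projection of $\theta(k)$ onto the plane
$\Pi=\{\vartheta:\one^T\vartheta=1\}$, and let $P$ be the orthogonal projector
onto $\one^\perp$. Equations (\ref{eq:plant})--(\ref{eq:ctrl}) give the exact
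relations
\begin{align}
e(k+1)&=b^Tz(k)+D(k),\label{eq:e}\\
\theta(k+1)^T\big(z(k+1)-z(k)\big)&=-\mu(k)e(k+1),\label{eq:z}\\
\vartheta(k+1)&=\vartheta(k)+a(k)Pz(k)e(k+1)/m(k),\label{eq:vt}
\end{align}
where $\mu(k)=a(k)|\Phi(k)|^2/m(k)\in[0,2)$. For small $z$, the constraint
$\theta^T\Phi=r$ gives
\begin{equation}\label{eq:coord}
\theta=\vartheta-\frac{\vartheta^Tz}{3r+\one^Tz}\,\one .
\end{equation}

The next lemma is the standard argument of \cite{GRC}, with a square-summable
disturbance included.

\begin{lemma}\label{lem:l2}
Let $V=|\theta-b|^2$. There are $\kappa_0,\kappa_1>0$, depending only on
$\gamma$, such that
\begin{equation}\label{eq:V}
V(k+1)-V(k)\le\frac{\kappa_1D(k)^2-\kappa_0e(k+1)^2}{m(k)} .
\end{equation}
If $D\in\ell^2$, then $e,z\in\ell^2$ and $\theta(k)$ converges to a point of
$\Pi$.
\end{lemma}

\begin{proof}
Since $(\theta(k)-b)^T\Phi(k)=D(k)-e(k+1)$, the increment of $V$ is at most
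$a\,(2De-(2-a)e^2)/m$. Young's inequality gives (\ref{eq:V}).

If $D\in\ell^2$, summation gives $\sum_k e(k+1)^2/m(k)<\infty$. By
(\ref{eq:e}) and Assumption~\ref{ass:plant},
$\sqrt{m(k)}\le C(1+\max_{j\le k}|e(j+1)|)$. If $e$ were unbounded, then
$e(k+1)^2/m(k)$ would stay away from zero at the record times of $|e|$. Hence
$e$ and $m$ are bounded. It follows that $e\in\ell^2$, and then
$z\in\ell^2$ by (\ref{eq:e}). The increments in (\ref{eq:vt}) are thus
summable, and (\ref{eq:coord}) gives $\theta(k)-\vartheta(k)\to0$.
\end{proof}

The \emph{limit} of a state is the point of $\Pi$ to which $\theta(k)$
converges if no further impulse occurs.

\subsection{Rest states and parameter drift}

For $\vartheta\in\Pi$ with $\vartheta_0\neq0$, the pair $(\vartheta,r\one)$ is
an equilibrium, called the \emph{rest state} at $\vartheta$. Near it, and for
small $D$, we have $a(k)=1$, and the closed loop is a smooth map of
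$(\vartheta,z,D)$ by (\ref{eq:coord}). Put $\bar m=1+3r^2$ and
$\mu=3r^2/\bar m\in(0,1)$. The linearization of
(\ref{eq:e})--(\ref{eq:z}) is
\begin{equation}\label{eq:lin}
\chi(\zeta)x=-\mu\zeta D,\qquad
\chi(\zeta)=(1-\zeta)(\vartheta_0+\vartheta_1\zeta+\vartheta_2\zeta^2)
+\mu\zeta B(\zeta).
\end{equation}
We call $\vartheta\in\Pi$ \emph{stable} if $\chi$ has no zero in $|\zeta|\le1$.

On $\Pi$ we use the coordinates $s=\vartheta_0-\vartheta_2$ and
$t=1-2\vartheta_1$, in which $b$ is $(s_*,t_*)$. Substituting
$\zeta=(1-w)/(1+w)$ gives
\[
(1+w)^3\chi=2w(1+2sw+tw^2)+\mu(1-w)(1+2s_*w+t_*w^2)
=\mu+c_1w+c_2w^2+c_3w^3,
\]
where
\[
c_1=2-\mu+2\mu s_*>1,\qquad c_2=4s+\mu t_*-2\mu s_*,\qquad c_3=2t-\mu t_* .
\]
If $c_3=0$, then $\chi(-1)=0$. Hence, by the Hurwitz criterion,
\begin{equation}\label{eq:stable}
\vartheta\text{ is stable}\iff c_3>0\ \text{ and }\ H:=c_1c_2-\mu c_3>0 .
\end{equation}

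Consider a finitely supported input $D$ for which the response of
(\ref{eq:lin}) from $z(0)=0$ is summable. In view of (\ref{eq:vt}), we define
its \emph{drift} as
\[
f=\frac1{\bar m}\sum_{k\ge0}Pz(k)e(k+1),
\]
evaluated on this linear response. Let $h=(1-\zeta)x$ and
$\rho_i=\sum_kh(k)h(k-i)$. Then $f_0+f_1+f_2=0$ and
$\bar m(f_i-f_{i+1})=\sum_kh(k-i)e(k+1)$ for $i=0,1$. The linearized equation
(\ref{eq:z}) reads
$-\mu e(k+1)=\vartheta_0h(k+1)+\vartheta_1h(k)+\vartheta_2h(k-1)$. Using
$\one^T\vartheta=1$, we obtain
\begin{align}
\mu\bar m(f_0-f_1)&=-\rho_1-\vartheta_1(\rho_0-\rho_1),\label{eq:f01}\\
\mu\bar m(f_1-f_2)&=-\rho_0+\vartheta_0(\rho_0-\rho_2)
+\vartheta_1(\rho_0-\rho_1).\label{eq:f12}
\end{align}
For stable $\vartheta$, let $F(\vartheta)$ be the drift of a unit impulse at
time $0$. It is a smooth function of $\vartheta$.

\begin{lemma}\label{lem:field}
On the stable set, $F$ is a continuous positive multiple of the affine vector
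field
\begin{equation}\label{eq:ode}
\dot s=s_*c_3,\qquad
\dot t=\tfrac13(t_*c_1-c_3)=\tfrac23(t_\infty-t),\qquad
t_\infty=t_*(1+\mu s_*).
\end{equation}
\end{lemma}

\begin{proof}
Since $h(k)=0$ for $k\le0$, the term $D$ in (\ref{eq:e}) does not contribute to
$\sum_k h(k-i)e(k+1)$. Summation by parts shows that $\sum_kh(k)x(k-j)$ equals
$\frac12\rho_0+\rho_1$, $\frac12\rho_0$, $-\frac12\rho_0$ and
$-\frac12\rho_0-\rho_1$ for $j=-1,0,1,2$, respectively. Therefore
\begin{equation}\label{eq:Fb}
\bar m(F_0-F_1)=\tfrac12(b_0-b_1-b_2)\rho_0-b_2\rho_1,\qquad
\bar m(F_1-F_2)=\tfrac12(b_0+b_1-b_2)\rho_0+b_0\rho_1 .
\end{equation}
Put $\rho_\pm=\rho_0\pm\rho_1>0$. Adding and subtracting these equations gives
the $s$- and $t$-components of $F$:
\[
F_0-F_2=\frac{s_*\rho_+}{\bar m},\qquad
-2F_1=\frac{t_*\rho_--\rho_+}{3\bar m}.
\]
Comparing (\ref{eq:f01}) with the first equation of (\ref{eq:Fb}) gives
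$\mu\big((2s_*-1)\rho_++t_*\rho_-\big)=2t\rho_--2\rho_+$, which is
$c_1\rho_+=c_3\rho_-$. So $F$ is $\rho_-/(\bar mc_1)$ times the field
(\ref{eq:ode}).
\end{proof}

Let $\tau=s_*t_*/(6s_*+1)$, and define the open subset
\[
G=\{\vartheta\in\Pi\text{ stable}:\ s>s_*/2\ \text{ or }\ t>t_*-\tau\}.
\]

\begin{lemma}\label{lem:G}
(i) $b\in G$. Every orbit of (\ref{eq:ode}) that starts in $G$ stays in $G$,
with $s\to\infty$ and $t\to t_\infty$.
(ii) If $\vartheta$ is stable and $\vartheta\notin G$, then
$(\vartheta-b)^TF(\vartheta)<0$.
\end{lemma}

\begin{proof}
(i) If $s\ge s_*/2$ and $t\le t_*$, then $c_2>\mu t_*$ and $c_3<c_1t_*$, so
$H>0$. At $b$ we also have $c_3=(2-\mu)t_*>0$, so $b\in G$.

Along an orbit starting in $G$, $t$ moves monotonically to $t_\infty>t_*$.
Hence $c_3$ stays above a positive constant and $s$ increases to infinity.
Each inequality in the definition of $G$ persists once it holds. It remains to
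check that $H$ stays positive. While $t\le t_*-\tau$ we have $s>s_*/2$, so
$H>0$ as above. Once $t\ge t_*-\tau$, we have $c_3\ge t_*-2\tau>0$ and
\[
\dot H=4c_1s_*c_3-\tfrac43\mu(t_\infty-t)
\ge4s_*(t_*-2\tau)-\tfrac43(s_*t_*+\tau)=\tfrac43s_*t_*>0 .
\]

(ii) We have $|\vartheta-b|^2=\frac12(s-s_*)^2+\frac38(t-t_*)^2$. At the point
in question $s<s_*$ and $t<t_*$, while $\dot s>0$ and $\dot t>0$.
\end{proof}

\begin{lemma}\label{lem:hop}
Let $K$ be a compact set of stable points. Suppose $\vartheta(0)\in K$,
$|z(0)|\le\eta^2$, $D(0)=\eta>0$, and $D(k)=0$ for $k>0$. Then, uniformly on
$K$ as $\eta\to0$,
\[
\sup_{k\ge1}|e(k)|=O(\eta),\qquad
\lim_{k\to\infty}\theta(k)=\vartheta(0)+\eta^2F(\vartheta(0))+O(\eta^3).
\]
\end{lemma}

\begin{proof}
Write (\ref{eq:lin}) at $\vartheta(0)$ as $z(k+1)=Az(k)+vD(k)$, and let $z^1$
be its unit impulse response. Uniformly on $K$, $\|A^k\|\le C\nu_0^k$ for some
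$\nu_0<1$. Fix $\nu\in(\nu_0,1)$. The nonlinear equation has an additional term
of size
\[
O\Big(\big(|z(k)|+|D(k)|\big)
\big(|z(k)|+|D(k)|+|\vartheta(k)-\vartheta(0)|\big)\Big).
\]
Choose $L$ with $|z^1(k)|\le(L-1)\nu^k$, and suppose that
$|z(j)|\le L\eta\nu^j$ for $j\le k$. By (\ref{eq:vt}),
$\vartheta(j)-\vartheta(0)=O(\eta^2)$ for $j\le k+1$. The additional terms are
then $O(\eta^2\nu^j)$, and variation of constants gives
\[
z(k+1)=\eta z^1(k+1)+O(\eta^2\nu^{k+1}),
\]
with a constant independent of $k$. For small $\eta$ this closes the induction.
Substitution in (\ref{eq:e}) and (\ref{eq:vt}) proves the claims.
\end{proof}

\section{Limits of the Switching Adaptive Controller}\label{sec:main}

\subsection{Hybrid protocol and controller}

In \cite{VA}, the plant has known order bounds $m_1$ and $m_2$ for its output
and input polynomials. Its delay is $1$ in the TT mode and $d\ge2$ in the ET
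mode. The bus uses the ET mode while the measured error $e=y-\yref$ satisfies
$|e|\le\ethr$, where $\ethr>0$. In that mode the controller is
\begin{equation}\label{eq:ET}
\begin{gathered}
\hat\theta_2(k)^T\Phi_2(k)=\yref(k+d),\qquad
\hat\theta_2(k)=\hat\theta_2(k-1)+a(k)\Phi_2(k-d)\,
\frac{y(k)-\hat\theta_2(k-1)^T\Phi_2(k-d)}{1+|\Phi_2(k-d)|^2}.
\end{gathered}
\end{equation}
Here $\Phi_2(k)$ consists of $y(k),\dots,y(k-m_1+1)$ and
$u(k),\dots,u(k-m_2-d+1)$, and $a(k)$ keeps the coefficient of $u(k)$ nonzero
as before. The estimate is set to $\hat\theta_2(k_1)=0$ at the instant $k_1$
when the ET mode is first entered. We do not need the TT controller or the
rules for later switches, since our statements concern the loop before it
leaves the ET mode.

Theorem~3 of \cite{VA} asserts global boundedness for all sufficiently long
dwell times, provided the plant is minimum phase and $\yref$ is sufficiently
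rich of a constant order $p$ between $1$ and the number of parameters.
Richness of order $p$ means that the vector of $p$ consecutive values of
$\yref$ is persistently exciting.

Given $d\ge2$ and $m_1\ge0$, take any $p\ge d+m_1$ and set $m_2=2p$. With $b$
and $r$ as in Assumption~\ref{ass:plant}, consider
\begin{equation}\label{eq:lifted}
y(k+d)=b_0u(k)+b_1u(k-p)+b_2u(k-2p)+D(k),\qquad
\yref(k+d)=\begin{cases}r,&p\mid k,\\0,&\text{otherwise.}\end{cases}
\end{equation}
This plant is minimum phase. Windows of $\yref$ of length $p$ run through $r$
times the unit vectors, and windows of length $p+1$ have equal first and last
entries. So the order of richness is exactly $p$, and the hypotheses of
\cite{VA} hold. We allow either of two starts.
\begin{itemize}
\item \emph{Tuned start.} The estimate $\hat\theta_2$ equals the true parameter
vector, and the loop is in its periodic steady state with zero error.
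\item \emph{Zero start.} Here $b=(1,0,0)^T$, $r\ge\max(3,5/\ethr)$, and
$\hat\theta_2(k_1)=0$ with $k_1=d-1$. The initial data are $u(0)=r$, with all
other inputs and outputs up to time $k_1$ equal to zero.
\end{itemize}
In both cases the initial error is zero, so the protocol selects the ET mode
at once.

\subsection{Main Result}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:plant} hold. Fix any initial state of
(\ref{eq:plant})--(\ref{eq:ctrl}), any $T$, and any positive nonincreasing
sequence $\delta$.
\begin{enumerate}
\item[(i)] If $\sum\delta_j^2<\infty$, then for every $(T,\delta)$-train all
signals are bounded and $e(k)\to0$.
\item[(ii)] If $\sum\delta_j^2=\infty$, then there is a $(T,\delta)$-train,
with gaps tending to infinity, for which $\sup_k|y(k)|=\infty$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:hybrid}
Consider (\ref{eq:ET})--(\ref{eq:lifted}) under the hybrid protocol, with any
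$\ethr>0$ and either start. Fix any $T$ and any positive nonincreasing $\delta$
with $\sum\delta_j^2=\infty$.
\begin{enumerate}
\item[(i)] There is a $(T,\delta)$-train for which $|e(k)|\le\ethr$ at all
times, so that no switch occurs, and $\sup_k|\hat\theta_2(k)|=\infty$.
\item[(ii)] For every $Y>0$ there are a finite $(T,\delta)$-train and an
instant $n$ such that $|e(k)|\le\ethr$ for $k<n$ and $|e(n)|\ge Y$.
\end{enumerate}
In particular, Theorem~3 of \cite{VA} is false as stated.
\end{thm}

The idea of the proof is as follows. Isolated impulses push the estimate to
infinity through stable rest states. Far out, one closed-loop pole is close to
$-1$. Blocks of four impulses, each returning the loop exactly to rest, then
move this pole across the unit circle and as far along the negative axis as
desired. A last impulse starts a response that grows by a large factor at each
step. The construction can be repeated because it works from every state.

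\smallskip
\textit{Proof of Theorem~\ref{thm:main}:} Part (i) follows from
Lemma~\ref{lem:l2}. For part (ii), increase $T$ if necessary so that it is odd.
Each impulse below is placed at least $T$ steps after the preceding one. After
finitely many impulses, the unused $\delta_j$ are still nonincreasing and not
square summable, so finite constructions can be concatenated. We reset the
time origin whenever convenient.

Fix $\varepsilon,Y>0$ and put
\[
\varepsilon'=\min\Big(\frac12,\frac{\varepsilon}{\|b\|_1}\Big),\qquad
\Lambda=\max\Big(16,\frac{2(Y+\varepsilon)}{b_0\varepsilon'}\Big).
\]
On the part of $\Pi$ where $\vartheta_0>0$ we use the coordinates
$\alpha=1/\vartheta_0$ and $\lambda=-\vartheta_2/\vartheta_0$, so that
\begin{equation}\label{eq:al}
\alpha\vartheta=(1,\ \lambda-1+\alpha,\ -\lambda)^T .
\end{equation}
There are four stages, each using finitely many impulses.

\stage{1}{Every state can be driven to a state whose limit lies in $G$.}
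\stage{2}{A state with limit in $G$ can be driven to a state with limit in $G$
for which $\alpha$ and $|\lambda-1|$ are as small as desired.}
\stage{3}{Let $\alpha_*>0$. A state whose limit has sufficiently small $\alpha$
and $|\lambda-1|$ can be driven exactly to a rest state with
$\alpha\le\alpha_*$ and $\lambda\in[\Lambda,\Lambda+1]$.}
\stage{4}{If $\alpha_*$ is small enough, one impulse applied at such a rest
state gives $|e(n)|\ge Y$ at some instant $n$.}

\smallskip
We also show that $|e|\le\varepsilon$ from the first impulse of Stage~2 up to
the instant $n-1$.

\step{1-1}{Every $\vartheta^\circ\in\Pi\setminus G$ has a neighborhood
$U\subset\Pi$ and constants $c,\eta_0>0$ with the following property. Let
$\vartheta\in U$ and $0<\eta\le\eta_0$. From any state close enough to
$(\vartheta,r\one)$, one of the impulses $\pm\eta$ leads to a limit
$\vartheta'$ with $|\vartheta'-b|^2\le|\vartheta-b|^2-c\eta^2$.}

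The required closeness may depend on $\vartheta$ and $\eta$. If
$\vartheta^\circ$ is stable, the claim follows from Lemmas~\ref{lem:G}(ii)
and~\ref{lem:hop}. In the other two cases we obtain the decrease of $V$ in
finite time. This suffices, since $V$ does not increase afterwards.

Suppose that $\vartheta^\circ$ is not stable and $\vartheta^\circ_0\ne0$. The
linear impulse response $e^1(k+1)$ has generating function $1-\mu\zeta B/\chi$.
This has a pole in $0<|\zeta|\le1$, because $\chi$ has a zero there and $B$
does not. Hence $e^1\notin\ell^2$, and we can choose $N$ with
$\kappa_0\sum_{k=1}^Ne^1(k)^2>\kappa_1+1$. This inequality persists for
$\vartheta$ near $\vartheta^\circ$. Starting at rest, (\ref{eq:V}) gives
$V(N)-V(0)\le-\eta^2/\bar m+O(\eta^3)$, uniformly in such $\vartheta$.
Continuity in the initial state gives the claim.

Suppose finally that $\vartheta^\circ_0=0$. Let $U=\{|\vartheta_0|<\beta\}$ and
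$\eta\le\beta$. Choose $D(0)=\pm\eta$ with $rD(0)\vartheta_0\ge0$. Starting
from $(\vartheta,r\one)$, we get $\theta_0(1)=\vartheta_0+rD(0)/\bar m$, so
$0<|\theta_0(1)|\le2\beta$. By (\ref{eq:z}), $|x(1)|\ge\xi$, where
$\xi=\mu\eta/(2\beta)\le\frac12$. Since $e(2)=b_0x(1)$,
\[
\frac{e(2)^2}{m(1)}\ge\frac{b_0^2x(1)^2}{1+4r^2+2x(1)^2}
\ge\frac{b_0^2\xi^2}{2+4r^2}.
\]
For small $\beta$, the right side of (\ref{eq:V}), summed over $k=0,1$, is thus
at most $-2\eta^2$. This sum is continuous in the initial data because
$\theta_0(1)\ne0$. It is therefore at most $-\eta^2$ for nearby states, which
gives the claim with $c=\frac12$.

\step{1-2}{A limit in $G$ is reached.}

The set $\{\vartheta\in\Pi\setminus G:|\vartheta-b|^2\le V(0)\}$ is compact, so
Step 1-1 holds on it with common constants $c$ and $\eta_0$. Whenever the
current limit lies outside $G$, wait until the state is close enough to it and
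apply the next impulse, with size $\eta_j=\min(\eta_0,\delta_j)$. This lowers
the squared distance from the limit to $b$ by at least $c\eta_j^2$. As
$\sum\eta_j^2=\infty$, the procedure ends after finitely many impulses. This
proves Stage~1.

\step{2-1}{Small steps can follow an orbit.}

Let $f$ be a smooth field near a compact arc of one of its orbits. Suppose that
$\vartheta^j$ starts at the initial point of the arc and that, uniformly near
the arc,
\begin{equation}\label{eq:euler}
\vartheta^{j+1}=\vartheta^j+\eta_j^2f(\vartheta^j)+O(\eta_j^3),\qquad
0<\eta_j\le\eta,\qquad\sum\eta_j^2=\infty .
\end{equation}
This is Euler's method with steps $\eta_j^2$ and error $O(\eta)$ per unit time.
By the discrete Gronwall inequality, for small $\eta$ the sequence follows the
arc within $O(\eta)$ and comes within $O(\eta)$ of its endpoint after finitely
many steps.

\step{2-2}{The limit can be moved arbitrarily far out in $G$.}

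Consider the orbit of $F$ through the current limit. By Lemmas~\ref{lem:field}
and~\ref{lem:G} it stays in $G$, with $s\to\infty$ and $\vartheta_1$ bounded.
Thus $\alpha\to0$ and, by (\ref{eq:al}), $\lambda\to1$. Take an arc that ends
where $\alpha$ and $|\lambda-1|$ are smaller than required.

Let $\vartheta^j$ be the limit before the $j$th impulse, and put
$\eta_j=\min(\eta,\delta_j)$. Wait until $|z|\le\eta_j^2$ and
$|\vartheta(k)-\vartheta^j|\le\eta_j^3$, and apply the impulse $\eta_j$.
Lemma~\ref{lem:hop} gives (\ref{eq:euler}) with $f=F$, and $|e|=O(\eta)$
throughout. A sufficiently small $\eta$ proves Stage~2, with
$|e|\le\varepsilon$.

\step{3-1}{For small $\alpha$ and $\lambda\in[\frac12,\Lambda+1]$, the map
$(D(T),D(2T),D(3T))\mapsto z(3T+1)$ of the linear system (\ref{eq:lin}) is
invertible.}

Put $X=x/\alpha$. By (\ref{eq:al}), equation (\ref{eq:lin}) becomes
\begin{equation}\label{eq:scaled}
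\big[(1-\zeta)^2(1+\lambda\zeta)+\alpha\zeta(1-\zeta+\mu B(\zeta))\big]X
=-\mu\zeta D ,
\end{equation}
which is also meaningful at $\alpha=0$. At $\alpha=0$, consider an input in the
kernel of the corresponding map for $X$. Its generating function is
$\zeta^TQ(\zeta^T)$ with $\deg Q\le2$. The response has finite support, so
$(1-\zeta)^2(1+\lambda\zeta)$ divides $Q(\zeta^T)$. Since $T$ is odd, $Q$ has a
zero at $-\lambda^{-T}$ as well as a double zero at $1$. Hence $Q=0$.
Continuity and compactness give the claim.

For these $(\alpha,\lambda)$ there is therefore a unique input supported on
$\{0,T,2T,3T\}$ with $D(0)=1$ and $z(3T+1)=0$. We call it the \emph{block}, and
denote its drift by $\bar F(\vartheta)$. The block and its response $X$ are
smooth in $(\alpha,\lambda)$ up to $\alpha=0$.

\step{3-2}{If $\alpha$ and $|\lambda-1|$ are initially small enough, the orbit
of $\bar F$ reaches $\lambda=\Lambda+\frac12$ with $\alpha<\alpha_*$.}

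Let $g=(1-\zeta)^2X$ for the block at $\alpha=0$. This is a nonzero finitely
supported sequence, depending continuously on $\lambda$. With $\ell^2$ norms,
put
\[
E_1=\tfrac12\|g\|^2,\qquad E_2=\tfrac12\|(1+\zeta)g\|^2,\qquad
\text{so that}\quad 0<E_2\le4E_1 .
\]
Since $\rho_0-\rho_i=\frac12\|(1-\zeta^i)h\|^2$, we have
$\rho_0-\rho_i=\alpha^2(E_i+O(\alpha))$ for $i=1,2$. Also
$\rho_0,\rho_1=O(\alpha^2)$. Equations (\ref{eq:f01}), (\ref{eq:f12}) and
(\ref{eq:al}) give
\[
\bar F_0-\bar F_1=\frac{\alpha}{\mu\bar m}\big[-(\lambda-1)E_1+O(\alpha)\big],
\qquad
\bar F_1-\bar F_2=\frac{\alpha}{\mu\bar m}\big[E_2+(\lambda-1)E_1+O(\alpha)\big].
\]
Along $\dot\vartheta=\bar F$, using $\one^T\bar F=0$, we obtain
\begin{align*}
\dot\lambda=-\alpha(\bar F_2+\lambda\bar F_0)
&=\frac\alpha3\big[(1-2\lambda)(\bar F_0-\bar F_1)
+(2-\lambda)(\bar F_1-\bar F_2)\big]\\
&=\frac{\alpha^2}{3\mu\bar m}\big[(\lambda^2-1)E_1+(2-\lambda)E_2+O(\alpha)\big].
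\end{align*}
The quantity $(\lambda^2-1)E_1+(2-\lambda)E_2$ is positive for
$1\le\lambda\le2$. For $\lambda>2$ it is at least $((\lambda-2)^2+3)E_1>0$. By
continuity, it has a positive lower bound on $[\lambda_0,\Lambda+1]$ for some
$\lambda_0\in(\frac12,1)$. Moreover,
$\dot\alpha/\alpha=-\alpha\bar F_0=O(\alpha^2)$.

Thus there are $\alpha_1,c,L>0$ such that, for $\alpha\le\alpha_1$ and
$\lambda\in[\lambda_0,\Lambda+1]$,
\[
\dot\lambda\ge c\alpha^2,\qquad |d\ln\alpha/d\lambda|\le L .
\]
Start with $\lambda\in(\lambda_0,2)$ and
$\alpha<e^{-L(\Lambda+1)}\min(\alpha_1,\alpha_*)$. Then $\alpha$ stays below
$\min(\alpha_1,\alpha_*)$ and above a positive constant, so $\lambda$ reaches
$\Lambda+\frac12$ in finite time.

\step{3-3}{The nonlinear loop can follow this orbit.}

We apply the implicit function theorem to the equation $z(3T+1)=0$ of the
nonlinear loop, using Step 1-1. Let $\vartheta(0)$ range over a compact subset
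of the region of that step. For small $z(0)$ and $D(0)$ there are impulses at
$T$, $2T$ and $3T$, smooth in the data and of size $O(|z(0)|+|D(0)|)$, that
give $z(3T+1)=0$ exactly. The error during this interval has the same order.

First take $D(0)=0$, after waiting until the state is very close to its limit.
Three arbitrarily small impulses then bring the loop exactly to rest, at a
point that satisfies the starting conditions of Step 3-2.

From a rest state, take $D(0)=\eta_i$. The four impulses and the resulting $z$
equal $\eta_i$ times those of the linear block, up to $O(\eta_i^2)$. By
(\ref{eq:vt}), the loop arrives at the rest state at
$\vartheta+\eta_i^2\bar F(\vartheta)+O(\eta_i^3)$, and it stays there until the
next impulse. Near the arc of Step 3-2, the four amplitudes are at most
$C\eta_i$ for a fixed $C$. If $J$ impulses precede the first block, set
\[
\eta_i=\min(\eta,\delta_{J+4i}/C),\qquad i=1,2,\dots
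\]
Since $\delta$ is nonincreasing, the amplitude bounds are respected and
$\sum\eta_i^2=\infty$. Step 2-1, with $f=\bar F$ and small $\eta$, proves
Stage~3 with $|e|\le\varepsilon$.

\step{4-1}{Apply an impulse $D(0)=\eta\in(0,1]$ at the rest state reached in
Stage~3. If $\alpha_*$ is small enough, then $x(1)\neq0$, and
$|x(k+1)|\ge\frac\lambda2|x(k)|$ as long as $\max_{j\le k}|x(j)|\le1$.}

With $\theta=\theta(k+1)$, equations (\ref{eq:e})--(\ref{eq:z}) read
\[
\theta_0x(k+1)=(\theta_0-\theta_1)x(k)+(\theta_1-\theta_2)x(k-1)
+\theta_2x(k-2)-\mu(k)\big(b^Tz(k)+D(k)\big).
\]
For $k=0$ this gives $x(1)\ne0$. Let $\vartheta$ be the starting rest point and
$L_1=1+2\|b\|_1$. By (\ref{eq:al}), we can choose $\alpha_*$, depending only on
$b$ and $\Lambda$, so that $|\theta-\vartheta|\le L_1$ has two consequences.
First, $\theta_0>0$. Second, after division by $\theta_0$, the coefficients of
$x(k)$, $x(k-1)$ and $x(k-2)$ are within $1$ of $2-\lambda$, $2\lambda-1$ and
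$-\lambda$, respectively.

Let $k\ge1$. Suppose that the growth inequality holds before time $k$ and that
$|x(k)|\le1$. Then $\sum_{j\le k}|x(j)|\le2$, so
$\sum_{j=0}^k|e(j+1)|\le L_1$. For either value of $a(j)$, the update
(\ref{eq:ctrl}) moves $\theta$ by at most $|e(j+1)|$. Hence
$|\theta(k+1)-\vartheta|\le L_1$, and $a(j)=1$ for all $j\le k$. Since
$\lambda\ge16$,
\[
|x(k+1)|\ge\Big(\lambda-3-2\lambda\cdot\frac2\lambda
-(\lambda+1)\frac4{\lambda^2}\Big)|x(k)|
\ge(\lambda-8)|x(k)|\ge\frac\lambda2|x(k)| .
\]

\step{4-2}{The impulse can be chosen so that $|e|$ jumps in one step from at
most $\varepsilon$ to at least $Y$.}

Let $\bar\eta$ be the least of $1$, $\varepsilon$ and the next unused
$\delta_j$. By Step 4-1 there is an $N$ such that $\max_{j\le N}|x(j)|\ge1$ for
$\eta=\bar\eta$. The function
\[
\eta\mapsto\min\big(1,\max_{j\le N}|x(j)|\big)
\]
is continuous on $[0,\bar\eta]$, because $a=1$ and $\theta_0>0$ in all steps up
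to the first instant at which $|x|>1$. It takes the values $0$ and $1$ at the
endpoints, so it equals $\varepsilon'$ for some $\eta$. For this $\eta$, Step
4-1 gives $|x(N)|=\varepsilon'$ and $|x(N+1)|\ge\Lambda\varepsilon'/2$. By
(\ref{eq:e}), $|e(k)|\le\varepsilon$ for $1\le k\le N+1$, while
\[
|e(N+2)|\ge b_0\Lambda\varepsilon'/2-\varepsilon\ge Y .
\]
This proves Stage~4. The constants are chosen in the following order: first
$\Lambda$, then $\alpha_*$ in Step 4-1, then the starting conditions of Step
3-2, which are the target of Stage~2.

Finally, carry out the four stages for $i=1,2,\dots$ with $Y=i$ and dwell time
$T+2i$. Each round starts from the state left by the preceding one, which
Stage~1 permits. The result is a $(T,\delta)$-train with gaps tending to
infinity and $\sup_k|e(k)|=\infty$. \hfill$\square$

\medskip
\textit{Proof of Theorem~\ref{thm:hybrid}:} We place impulses only at multiples
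of $p$. We claim that, in the ET mode, $u(k)=y(k+d)=0$ whenever $p\nmid k$, and
that $\hat\theta_2$ vanishes except in the three entries that multiply $u(k)$,
$u(k-p)$ and $u(k-2p)$. Both starts have these properties, and we check that
they propagate.

If $p\nmid k$, the control law gives $u(k)=0$ and the plant gives $y(k+d)=0$.
The prediction error at time $k+d$ is zero, so the estimate does not change.
If $p\mid k$, the only input lags in $\Phi_2(k)$ that are divisible by $p$ are
$0$, $p$ and $2p$, because $2p+d-1<3p$. The entries $y(k-i)$ with $0\le i<m_1$
vanish, because $0<i+d<p$. So the update at time $k+d$ changes only the three
stated entries. This proves the claim.

The update that uses $\Phi_2(pn)$ takes place at time $pn+d\le p(n+1)$. It is
the only update in $(pn,p(n+1)]$, and it is available when $u(p(n+1))$ is
computed. Hence $u(pn)$, $y(pn+d)$, $D(pn)$ and the three entries of
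$\hat\theta_2(pn)$ satisfy (\ref{eq:plant})--(\ref{eq:ctrl}) exactly, in the
roles of $u(n)$, $y(n+1)$, $D(n)$ and $\theta(n)$. At all other instants the
tracking error is zero.

We next check that the undisturbed solution of this reduced system has
$|e|\le\ethr$ and a limit in $G$. For the tuned start this is immediate, since
$b\in G$.

For the zero start, $y(d)=r$, and the first update gives
$\theta(1)=(r^2/(1+r^2),0,0)^T$. By (\ref{eq:V}),
$|\theta(n)-b|\le1/(1+r^2)$ for $n\ge1$. Here $u(n)=r+e(n+1)$. If the two
preceding inputs are at most $2r$ in modulus, then
\[
|e(n+1)|=|(\theta(n)-b)^T\Phi(n)|\le\frac{5r+|e(n+1)|}{1+r^2}.
\]
Thus $|e(n+1)|\le5/r\le\min(r,\ethr)$, and by induction this holds for all $n$.
The limit lies within $\frac1{10}$ of $(1,0,0)^T$, so $s>0.85$ and
$|t-1|\le0.2$. Since $s_*=t_*=1$, we get $c_1>2$, $c_2>2$ and $0<c_3<2.4$. By
(\ref{eq:stable}), the limit lies in $G$.

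Stage~1 is therefore not needed for either start. Take $\varepsilon$ to be
$\ethr$, expressed in the units with $B(1)=1$. Stages 2 to 4 give (ii).
Repeating Stage~2 alone, with targets $\alpha\to0$, gives (i).
\hfill$\square$

\subsection{Comments on the Main Result}

Theorem~\ref{thm:main}(ii) applies to $\delta_j=\delta_1/\sqrt j$ with
arbitrarily small $\delta_1$. The destabilizing disturbance then has support of
density zero and belongs to $\ell^q$ for every $q>2$. By Lemma~\ref{lem:l2}, no
disturbance in $\ell^2$ is destabilizing, even without a dwell time. For these
plants, a dwell time therefore does not enlarge the class of nonincreasing
amplitude bounds that the controller tolerates.

The proof in \cite{VA} treats the squared parameter error as nonincreasing
within each mode. An impulse below the threshold can increase it without
causing a switch, and Stage~2 shows that these increases can add up to
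infinity. Stage~2 permits arbitrarily long waits, so
Theorem~\ref{thm:hybrid}(i) remains true if the $j$th gap must exceed any
prescribed number $T_j$. Theorem~\ref{thm:hybrid}(ii) shows that no choice of
TT controller or positive threshold gives a bound on the output peak, because
the peak is the first sample above the threshold.

The failure lies in the estimator. Miller and Shahab \cite{MS} assume that the
minimum-phase plant lies in a known compact set with a fixed sign of $b_0$.
They use the ideal projection algorithm, with estimates confined to a compact
convex set. For a fixed delay they obtain a finite gain from any bounded
disturbance, with no excitation or dwell time.

Our results have the following limits. The trains are designed for the plant
and the initial state, and nothing is claimed about periodic or random trains.
The plants are FIR, and the references do not excite all parameters. In
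Theorem~\ref{thm:main}(ii) the gaps tend to infinity, but not at a prescribed
rate. For the switched loop we prove an unbounded estimate along one
trajectory, and arbitrarily large outputs over a family of trajectories. We do
not follow that loop past its first switch to the TT mode.

\section{Summary}\label{sec:summary}

We examined whether spacing out impulse disturbances protects an unmodified
adaptive tracking controller. For every minimum-phase three-tap FIR plant with
unit delay and a nonzero set point, nonincreasing amplitude bounds guarantee a
bounded output exactly when they are square summable. The dwell time and the
initial state play no role in this criterion. For every ET delay, the same
construction yields plants and periodic references for which the switching
controller of \cite{VA} has an unbounded estimate, or an arbitrarily large
output peak, before any switch to the TT mode takes place.

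\begin{thebibliography}{99}
\bibitem{VA} H. Voit and A. Annaswamy, ``Adaptive switching controllers for
tracking using persistent excitation,'' arXiv:1208.4254, 2012.
\bibitem{GRC} G. C. Goodwin, P. J. Ramadge, and P. E. Caines, ``Discrete-time
multivariable adaptive control,'' \emph{IEEE Trans. Automat. Control}, vol.~25,
1980.
\bibitem{Egardt} B. Egardt, \emph{Stability of Adaptive Controllers}. Springer,
1979.
\bibitem{Rohrs} C. E. Rohrs, L. Valavani, M. Athans, and G. Stein, ``Robustness
of continuous-time adaptive control algorithms in the presence of unmodeled
dynamics,'' \emph{IEEE Trans. Automat. Control}, vol.~30, 1985.
\bibitem{NA} K. S. Narendra and A. M. Annaswamy, ``Robust adaptive control in
the presence of bounded disturbances,'' \emph{IEEE Trans. Automat. Control},
vol.~31, 1986.
\bibitem{Sethares} W. A. Sethares, D. A. Lawrence, C. R. Johnson, Jr., and
R. R. Bitmead, ``Parameter drift in LMS adaptive filters,'' \emph{IEEE Trans.
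Acoust., Speech, Signal Process.}, vol.~34, 1986.
\bibitem{IS} P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}. Prentice
Hall, 1996.
\bibitem{Anderson} B. D. O. Anderson, ``Adaptive systems, lack of persistency
of excitation and bursting phenomena,'' \emph{Automatica}, vol.~21, 1985.
\bibitem{Tsakalis} K. S. Tsakalis, ``Bursting scenaria in adaptive algorithms:
performance limitations and some remedies,'' \emph{Kybernetika}, vol.~33,
pp.~17--40, 1997.
\bibitem{Ljung} L. Ljung, ``Analysis of recursive stochastic algorithms,''
\emph{IEEE Trans. Automat. Control}, vol.~22, 1977.
\bibitem{Averaging} B. D. O. Anderson \emph{et al.}, \emph{Stability of
Adaptive Systems: Passivity and Averaging Analysis}. MIT Press, 1986.
\bibitem{PR} L. Praly and D. Rhode, ``Local analysis of a one step ahead
adaptive controller,'' in \emph{Proc. 24th IEEE Conf. Decision and Control},
1985.
\bibitem{MS} D. E. Miller and M. T. Shahab, ``Classical $d$-step-ahead adaptive
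control revisited: linear-like convolution bounds and exponential stability
(extended version),'' arXiv:1902.09372, 2019.
\end{thebibliography}

\end{document}
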